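# Critical Jacobian Growth for Stationary Sequences of D-Gap Functions of Strongly Monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** For a strongly monotone, locally Lipschitz variational inequality, a stationary sequence of the D-gap function is known to be minimizing if the generalized Jacobians and the function values are bounded along it. We replace both hypotheses by a global bound on the growth of the Jacobians. For every closed convex feasible set, we determine exactly which growth bounds, among those with a doubling property, preserve the conclusion. For complementarity problems in dimension at least two, growth of order $|\tau|^p$ is admissible if and only if $p\le(\sqrt5-1)/2$; for gradient maps the threshold is $\sqrt5-1$. The counterexamples are $C^\infty$ maps, and the thresholds depend neither on the parameters of the D-gap function nor on its generalized distance.

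**Keywords** Variational inequality problems · D-gap functions · Minimizing sequences · Stationary sequences · Critical exponents

## 1 Introduction

Let $P\subset\mathbb R^n$ be nonempty, closed and convex, and let $F:\mathbb R^n\to\mathbb R^n$ be locally Lipschitz. The variational inequality problem VIP$(F,P)$ asks for $x^*\in P$ with

$$\langle F(x^*),x-x^*\rangle\ge0,\qquad\forall x\in P;\tag{1}$$

see [1] for background. After a translation, we assume that $0\in P$.

Fix $\beta>\alpha>0$ and a continuously differentiable $\psi:\mathbb R^n\to[0,\infty)$ with $\psi(0)=0$. We assume that $J:=\nabla\psi$ satisfies, for some $m,K>0$ and all $u,u'$,

$$\langle J(u)-J(u'),u-u'\rangle\ge m|u-u'|^2,\qquad |J(u)-J(u')|\le K|u-u'|.\tag{2}$$

The functions $\psi(\tau-x)$ are exactly the generalized distances used by Ng and Tan [2]; see [2, Lemma 2.1]. The regularized gap function [3, 4] and the D-gap function [5, 6] are

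$$f_\gamma(\tau):=\max_{x\in P}\{\langle F(\tau),\tau-x\rangle-\gamma\psi(\tau-x)\},\qquad g:=f_\alpha-f_\beta.\tag{3}$$

The function $g$ is nonnegative and vanishes exactly at the solutions of (1). Write $\partial$ for Clarke's generalized gradient or Jacobian [7]. A sequence $(\tau_k)$ is *minimizing* if $g(\tau_k)\to\inf g$, and *stationary* if $\operatorname{dist}(0,\partial g(\tau_k))\to0$.

Fukushima and Pang [8] compared these two notions for smooth $F$ and quadratic $\psi$, and Ng and Tan extended the comparison to the present setting. By [2, Theorem 1.1(ii)], a stationary sequence is minimizing if

$$\bigcup_k\partial F(\tau_k)\quad\text{and}\quad(g(\tau_k))\quad\text{are bounded}\tag{4}$$

and the Jacobians satisfy a positivity condition. That condition holds for every strongly monotone $F$.

Later, Li and Ng [9] obtained error bounds for nonsmooth problems. Under a restricted form of strong monotonicity and for quadratic $\psi$, Li, Meng and Yang [10] proved that $g$ has the Kurdyka–Łojasiewicz property with exponent $1/2$. This property is local, and it does not settle the behavior of unbounded sequences when $F$ is not globally Lipschitz. For strongly monotone $F$ without global Lipschitz continuity, the level sets of $g$ are still bounded [11], but the usual global error bound can fail [12].

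In this paper we determine how far (4) can be relaxed for strongly monotone maps. A *gauge* is a nondecreasing unbounded function $\omega:[0,\infty)\to[1,\infty)$ with $\sup_t\omega(2t)/\omega(t)<\infty$. Let $\mathcal M(\omega)$ be the class of locally Lipschitz maps $F$ that are strongly monotone on $\mathbb R^n$ and satisfy

$$\sup\{\|\eta\|/\omega(|\tau|):\ \tau\in\mathbb R^n,\ \eta\in\partial F(\tau)\}<\infty.$$

Let $\mathcal G(\omega)$ consist of the gradient maps in $\mathcal M(\omega)$. A class is *admissible* for $P$ if, for each $F$ in it, every stationary sequence of $g$ is minimizing.

If $n=1$, if $P$ is a point, or if $P=\mathbb R^n$, then all these classes are admissible (Remark 3.1). The next two theorems cover every other case. We write $a\lesssim b$ if $a\le Cb$ with $C$ independent of the point or index in question, and $a\asymp b$ if $a\lesssim b\lesssim a$. With $N_P$ denoting the normal cone, put

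$$\begin{aligned}R(t)&:=\sup\big(\{t\}\cup\{|x|:\ x\in P,\ \langle\nu,x\rangle\le t\text{ for some unit }\nu\in N_P(x)\}\big),\\ E(t)&:=\min\{t\,\omega(t),\,R(t)\}.\end{aligned}\tag{5}$$

Thus $R(t)\in[t,\infty]$ records how far out $P$ is touched by supporting hyperplanes that pass within distance $t$ of the origin.

**Theorem 1.1** *Let $n\ge2$, let $P\ne\mathbb R^n$ be unbounded, and let $\omega$ be a gauge. Let $\mathcal F$ be either $\mathcal M(\omega)$ or $\mathcal G(\omega^2)$. Then $\mathcal F$ is admissible if and only if*

$$\omega(E(t))=O(t)\quad\text{as }t\to\infty.\tag{6}$$

*More precisely, the following assertions hold, whether or not* (6) *does.*

(i) *For each $F\in\mathcal F$ there is $C\ge1$ such that*

$$\operatorname{dist}(0,\partial g(\tau))\ge\frac{\sqrt{g(\tau)}}{C\,\omega\big(E(C+C\sqrt{g(\tau)})\big)},\qquad\forall\tau\in\mathbb R^n.\tag{7}$$

(ii) *For each sequence $t_k\to\infty$ there are a $C^\infty$ map $F\in\mathcal F$ and points $\tau_k$ such that, along a subsequence,*

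$$\sqrt{g(\tau_k)}\asymp t_k,\qquad|\tau_k|\asymp E(t_k),\qquad|\nabla g(\tau_k)|\lesssim\frac{t_k}{\omega(E(t_k))}.$$

For bounded sets the answer depends on the flatness of the boundary. For $0<\delta\le\operatorname{diam}P$, put

$$\sigma(\delta):=\min\{\langle\nu,x'-x\rangle/\delta:\ x,x'\in P,\ |x'-x|=\delta,\ \nu\in N_P(x'),\ |\nu|=1\}.\tag{8}$$

**Theorem 1.2** *Let $n\ge2$, let $P$ be bounded with more than one point, and let $\omega$ be a gauge. Consider positive sequences such that*

$$t_k\to\infty,\qquad\delta_k\to0,\qquad t_k\,\sigma(\delta_k)\to0.\tag{9}$$

(i) *$\mathcal M(\omega)$ is admissible if and only if no such sequences satisfy $t_k=O(\delta_k\,\omega(t_k))$.*

(ii) *$\mathcal G(\omega^2)$ is admissible if and only if no such sequences satisfy $t_k^2=o(\delta_k\,\omega(t_k)^2)$.*

**Corollary 1.1** *Let $n\ge2$, $p>0$ and $\omega_p(t):=(1+t)^p$. For the sets below, $\mathcal M(\omega_p)$ is admissible if and only if $p\le p_{\mathcal M}$, and $\mathcal G(\omega_p)$ is admissible if and only if $p\le p_{\mathcal G}$.*

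| Feasible set $P$ | $p_{\mathcal M}$ | $p_{\mathcal G}$ |
|---|---|---|
| A set whose boundary contains a ray | $(\sqrt5-1)/2$ | $\sqrt5-1$ |
| $\{(z,s)\in\mathbb R^{n-1}\times\mathbb R: s\ge\lvert z\rvert^q\}$, $q>1$ | $\max\{(\sqrt5-1)/2,\ 1/q\}$ | $\max\{\sqrt5-1,\ 2/q\}$ |
| A bounded set whose boundary contains a segment | $1$ | $2$ |
| A Euclidean ball | $2$ | $3$ |

The first row includes the nonnegative orthant, every closed convex cone other than $\{0\}$ and $\mathbb R^n$, and every unbounded polyhedron other than $\mathbb R^n$. Its exponent arises as follows. A point with $\sqrt g=t$ can lie at distance $t^{1+p}$ from the solution. The Jacobian there can have size $t^{p(1+p)}$, which allows $|\nabla g|$ to be as small as $t^{1-p-p^2}$.

Section 2 collects the facts about $g$ that we need. The lower estimates are proved in Sect. 3. In Sect. 4 we construct strongly monotone maps of controlled growth with prescribed values and Jacobians. Section 5 contains the proofs of the results above and two examples.

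## 2 Notations and Preliminary Results

We write $DF$ for the Jacobian matrix and $\|\cdot\|$ for the operator norm. For a matrix $H$, not necessarily symmetric, $H\succeq\mu I$ means that $\langle z,Hz\rangle\ge\mu|z|^2$ for all $z$.

If $F$ is strongly monotone with modulus $\mu$, then $\eta\succeq\mu I$ for all $\eta\in\partial F(\tau)$. In that case (1) has a unique solution $x^*$ [1, Theorem 2.3.3], so $\inf g=0$. If $F$ is a gradient, the elements of $\partial F(\tau)$ are symmetric.

The maximizer $\pi_\gamma=\pi_\gamma(\tau)\in P$ in (3) is characterized by

$$v_\gamma:=\gamma J(\tau-\pi_\gamma)-F(\tau)\in N_P(\pi_\gamma).\tag{10}$$

To each $\tau$ we attach the vectors

$$u:=\tau-\pi_\beta,\qquad d:=\pi_\beta-\pi_\alpha,\qquad w:=v_\beta-v_\alpha.$$

They satisfy

$$\langle w,d\rangle=\langle v_\beta,\pi_\beta-\pi_\alpha\rangle+\langle v_\alpha,\pi_\alpha-\pi_\beta\rangle\ge0\tag{11}$$

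and

$$w=(\beta-\alpha)J(u)+\alpha\big(J(u)-J(u+d)\big).\tag{12}$$

The first lemma restates results of [2]. A special case of (14) is due to Xu [13].

**Lemma 2.1** *With constants depending only on $\alpha,\beta,m,K$,*

$$\sqrt{g(\tau)}\asymp|u|\asymp|d|+|w|.\tag{13}$$

*Moreover,*

$$\partial g(\tau)=\{\eta^Td+w:\ \eta\in\partial F(\tau)\}.\tag{14}$$

*Proof* Formula (14) is [2, Theorem 4.1]. By [2, Lemma 2.3 and Proposition 2.2],

$$(\beta-\alpha)\psi(u)\le g(\tau)\le(\beta-\alpha)\psi(u+d),\qquad|d|\le\frac{K(\beta-\alpha)}{\alpha m}|u|.\tag{15}$$

Since $J(0)=0$, (2) gives $\psi(u)\asymp|u|^2$ and $|J(u)|\asymp|u|$. Now (13) follows from (12) and (15). □

Conversely, the maximizers and their normals can be prescribed at will.

**Lemma 2.2** *Let $x,x'\in P$, $v\in N_P(x)$ and $v'\in N_P(x')$. There are $\tau,y\in\mathbb R^n$ such that, for every $F$ with $F(\tau)=y$, one has $(\pi_\alpha,v_\alpha)=(x,v)$ and $(\pi_\beta,v_\beta)=(x',v')$ at $\tau$.*

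*Proof* Put $d=x'-x$ and $w=v'-v$. By (2), $J$ is a bi-Lipschitz bijection of $\mathbb R^n$. The continuous map

$$u\mapsto J^{-1}\Big(\frac{w-\alpha(J(u)-J(u+d))}{\beta-\alpha}\Big)$$

has bounded range, so it has a fixed point $u$ by Brouwer's theorem. Set $\tau=x'+u$ and $y=\beta J(u)-v'$. Then $\beta J(\tau-x')-y=v'$ and $\alpha J(\tau-x)-y=v$, and (10) applies. □

**Lemma 2.3** *If $n\ge2$ and $P\ne\mathbb R^n$ is unbounded, then $R(t)/t\to\infty$ as $t\to\infty$.*

*Proof* For large $r$, the connected sphere $\{|x|=r\}$ meets both $P$ and its complement. It therefore contains a boundary point $x_r$ of $P$. Choose a unit vector $\nu_r\in N_P(x_r)$. Since $0\in P$, we have $\langle\nu_r,x_r\rangle\ge0$.

If $(e,\nu)$ is a cluster point of $(x_r/r,\nu_r)$ as $r\to\infty$, then $e$ is a recession direction of $P$, and so $\langle\nu,e\rangle\le0$. Hence $\langle\nu_r,x_r\rangle=o(r)$. Taking $r=Mt$ with $M$ fixed, we get $R(t)\ge Mt$ for all large $t$. □

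## 3 Lower Estimates for the Generalized Gradient

In this section $F$ is strongly monotone with modulus $\mu$, and constants may depend on $F$.

We first locate the level sets of $g$. The argument modifies the classical residual estimate of Pang [14]. We compare $\tau$ with $x^*+u$, so that only the Lipschitz constant of $F$ within distance $|u|$ of $x^*$ enters.

**Proposition 3.1** *Let $F\in\mathcal M(\omega)\cup\mathcal G(\omega^2)$. There is $C\ge1$ such that*

$$|\tau|\le C\,E\big(C+C\sqrt{g(\tau)}\big),\qquad\forall\tau\in\mathbb R^n.$$

*Proof* Put $\rho=|u|$, $z=x^*+u$ and $h=\tau-z=\pi_\beta-x^*$. By (10) and (1),

$$\langle F(\tau)-F(x^*),h\rangle=\beta\langle J(u),h\rangle-\langle v_\beta,h\rangle-\langle F(x^*),h\rangle\le\beta K\rho|h|.\tag{16}$$

If $F\in\mathcal M(\omega)$, the mean-value theorem gives $|F(z)-F(x^*)|\lesssim\rho\,\omega(1+\rho)$. Hence, by (16),

$$\mu|h|^2\le\langle F(\tau)-F(z),h\rangle\lesssim\rho\,\omega(1+\rho)|h|.$$

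If $F\in\mathcal G(\omega^2)$, write $F-F(x^*)=\nabla f$ with $f(x^*)=0$. Then $f\ge0$ and $f(z)\lesssim\rho^2\omega(1+\rho)^2$. Strong convexity and (16) give

$$f(z)\ge f(\tau)-\langle\nabla f(\tau),h\rangle+\tfrac\mu2|h|^2\ge\tfrac\mu2|h|^2-\beta K\rho|h|.$$

In both cases $|h|\lesssim\rho\,\omega(1+\rho)$. Since $\tau=x^*+u+h$, we obtain

$$|\tau|\lesssim(1+\rho)\,\omega(1+\rho).\tag{17}$$

Next, (10) and strong monotonicity imply

$$-\langle v_\beta,\tau-x^*\rangle\ge\big(\mu|\tau-x^*|-|F(x^*)|-\beta K\rho\big)|\tau-x^*|.$$

If the right side is nonpositive, then $|\tau|\lesssim1+\rho$. Otherwise $v_\beta\ne0$, and $\nu=v_\beta/|v_\beta|$ satisfies

$$\langle\nu,\pi_\beta\rangle=\langle\nu,\tau-x^*\rangle+\langle\nu,x^*-u\rangle\le|x^*|+\rho.$$

In that case $|\pi_\beta|\le R(|x^*|+\rho)$. Since $R$ is nondecreasing and $R(t)\ge t$, both alternatives give $|\tau|\lesssim R(1+|x^*|+\rho)$. Together with (17) and (13), this proves the claim. □

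The next estimate is a quantitative form of the argument in [2, 8]; see also [10]. For gradient maps, symmetry gains a square root.

**Proposition 3.2** *Let $\eta\in\partial F(\tau)$ and $\xi=\eta^Td+w$. Then*

$$\mu|d|\le|\xi|,\qquad\langle w,d\rangle\le|\xi||d|.\tag{18}$$

*If $\eta$ is symmetric, then also*

$$|\eta d|^2\le\|\eta\|\,|\xi|\,|d|.\tag{19}$$

*If $F\in\mathcal M(\omega)\cup\mathcal G(\omega^2)$, then*

$$\sqrt{g(\tau)}\lesssim\omega(|\tau|)\,|\xi|.\tag{20}$$

*Proof* We have $\langle d,\eta d\rangle+\langle w,d\rangle=\langle\xi,d\rangle$. The first term is at least $\mu|d|^2$, and the second is nonnegative by (11). This gives (18). It also gives (19), because $|\eta d|^2\le\|\eta\|\langle d,\eta d\rangle$ for a symmetric positive definite $\eta$.

In either class it follows that $|\eta^Td|\lesssim\omega(|\tau|)|\xi|$. Hence $|d|+|w|\lesssim\omega(|\tau|)|\xi|$, and (13) yields (20). □

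**Remark 3.1** If $P=\mathbb R^n$, then $w=0$. If $P$ is a point, then $d=0$. If $n=1$, then $|\xi|=\eta|d|+|w|$ by (11). In each of these cases, (13) and (18) give $\sqrt{g(\tau)}\lesssim|\xi|$ without any growth condition.

## 4 Strongly Monotone Maps with Prescribed Values and Jacobians

Fix a nondecreasing $C^\infty$ function $\chi$ with $\chi=0$ on $(-\infty,2]$, $\chi=1$ on $[3,\infty)$ and $\chi'\le2$. The first lemma is the standard logarithmic cutoff.

**Lemma 4.1** *Let $H$ be a matrix and let $\varepsilon>0$. There is a compactly supported $C^\infty$ map $T$ such that $T(x)=Hx$ near $0$ and*

$$\operatorname{dist}\big(DT(x),\{sH:0\le s\le1\}\big)\le\varepsilon,\qquad\forall x\in\mathbb R^n.$$

*If $H$ is symmetric, $T$ can be chosen to be a gradient. One may also require either that the support lie in a given ball about $0$, or that $T(x)=Hx$ on a given ball about $0$.*

*Proof* For $0<\kappa\le1$, put $\zeta(x)=1-\chi(\kappa\log|x|)$ and $\zeta(0)=1$. This function is smooth, compactly supported and equal to $1$ near $0$. It satisfies $|x||\nabla\zeta|+|x|^2\|\nabla^2\zeta\|\le C\kappa$, where $C$ depends only on $\chi$.

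Take $T(x)=\zeta(x)Hx$, or $T=\nabla\big(\frac12\zeta(x)\langle x,Hx\rangle\big)$ in the symmetric case. Then $\|DT-\zeta H\|\le2C\kappa\|H\|$, which is at most $\varepsilon$ for small $\kappa$. The last assertion follows on replacing $T(x)$ by $T(\lambda x)/\lambda$ for a suitable $\lambda>0$. □

**Lemma 4.2** *Let $\langle y,\tau\rangle>0$, let $0<\varepsilon\le1$, and put $r:=\langle y,\tau\rangle/(24|y|)$. There are bounded $C^\infty$ maps $B$ and $\widetilde B$ that vanish on $\{|x|\le r\}$, take the value $y$ at $\tau$, and have the following properties:*

(i) *$DB\succeq-\varepsilon I$ and $\|DB\|\le C|y|/|\tau|+1$, where $C$ is an absolute constant;*

(ii) *$\widetilde B$ is a gradient, $D\widetilde B\succeq0$ and $\|D\widetilde B\|\le2|y|/r$.*

*Proof* For (ii), take $\widetilde B(x)=\chi\big(\langle y,x\rangle/(r|y|)\big)\,y$.

For (i), we cut off a skew-symmetric field and compensate with a radial one. Note that $|\tau|\ge24r$. Put

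$$L=\frac{|y|}{|\tau|},\qquad b=\frac{\langle y,\tau\rangle}{|\tau|}=24rL,\qquad S=\frac{y\tau^T-\tau y^T}{|\tau|^2}.$$

Then $S$ is skew-symmetric, $\|S\|\le L$ and $S\tau+b\tau/|\tau|=y$.

Apply Lemma 4.1 to $S$ and $\varepsilon$, with $T(x)=Sx$ for $|x|\le2|\tau|$. Fix a nondecreasing $C^\infty$ function $\vartheta$ with $\vartheta=0$ on $(-\infty,1]$, $\vartheta(s)=s/4$ on $[2,3]$ and $\vartheta=1$ on $[5,\infty)$. Define

$$B(x)=\chi(|x|/r)\,T(x)+Q(x),\qquad Q(x)=b\,\vartheta(|x|/r)\frac{x}{|x|},\quad Q(0)=0.$$

This map is smooth and bounded, vanishes for $|x|\le r$, and equals $y$ at $\tau$. Its Jacobian is the sum of three matrices.

- The matrix $\chi(|x|/r)DT(x)$ is within $\varepsilon$ of a skew-symmetric matrix of norm at most $L$.
- The matrix $T(x)\nabla[\chi(|x|/r)]^T$ vanishes outside the annulus $2r\le|x|\le3r$. On the annulus its norm is at most $3rL\cdot2/r=6L$.
- The symmetric matrix $DQ(x)$ has eigenvalues $b\vartheta'(|x|/r)/r$ and $b\vartheta(|x|/r)/|x|$. These are nonnegative and at most an absolute multiple of $L$. On the annulus, $DQ=(b/4r)I=6LI$.

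Adding these estimates proves (i). □

**Proposition 4.1** *Let $\omega$ be a gauge and let $t_k\to\infty$. Suppose that $\tau_k,y_k\in\mathbb R^n$ satisfy*

$$t_k\lesssim|\tau_k|\lesssim t_k\,\omega(t_k),\qquad t_k|y_k|\lesssim|\tau_k|^2\lesssim\langle y_k,\tau_k\rangle.\tag{21}$$

*Let $H_k\succeq I$ be matrices such that either*

(a) *$\|H_k\|\lesssim\omega(|\tau_k|)$, or*

(b) *each $H_k$ is symmetric and $\|H_k\|\lesssim\omega(|\tau_k|)^2$.*

*Then there is a $C^\infty$ map $F$ with $F(\tau_k)=y_k$ and $DF(\tau_k)=H_k$ for infinitely many $k$. It belongs to $\mathcal M(\omega)$ in case* (a) *and to $\mathcal G(\omega^2)$ in case* (b).

*Proof* Put $i=1$ in case (a) and $i=2$ in case (b). Choose $\mu\in(0,1]$ with $\langle y_k,\tau_k\rangle\ge3\mu|\tau_k|^2$ for all $k$.

*Step 1: the values.* We inductively select a subsequence, still indexed by $k\ge1$, and bounded maps $B_k$. Given $B_1,\dots,B_{k-1}$, take the next term so far out that $\sup_x|\sum_{j<k}B_j(x)|\le\mu|\tau_k|$. Put

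$$\tilde y_k=y_k-\mu\tau_k-\sum_{j<k}B_j(\tau_k).$$

Then $\langle\tilde y_k,\tau_k\rangle\ge\mu|\tau_k|^2$ and $|\tilde y_k|\le|y_k|+2|\tau_k|\lesssim|\tau_k|^2/t_k$. Consequently,

$$r_k:=\frac{\langle\tilde y_k,\tau_k\rangle}{24|\tilde y_k|}\ge c\,t_k,$$

where $c>0$ is independent of $k$ and of the earlier choices. For $k\ge2$ we may therefore also require

$$c\,t_k\ge|\tau_{k-1}|+2,\qquad\omega(t_k)\ge2\omega(t_{k-1}).\tag{22}$$

In particular, $|\tau_k|\ge r_k\ge|\tau_{k-1}|+2$.

Apply Lemma 4.2 to $(\tau_k,\tilde y_k)$ with $\varepsilon=2^{-k-2}\mu$. Let $B_k$ be the map $B$ in case (a) and the map $\widetilde B$ in case (b). By (21),

$$\|DB_k\|\lesssim(|\tau_k|/t_k)^i\lesssim\omega(t_k)^i.$$

Define $F_0(x)=\mu x+\sum_kB_k(x)$. The sum is locally finite, and $B_j(\tau_k)=0$ for $j>k$. Thus $F_0$ is smooth, $F_0(\tau_k)=y_k$ and $DF_0\succeq\frac34\mu I$. By (22) and the doubling property of $\omega$,

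$$\|DF_0(x)\|\lesssim1+\sum_{k:\ ct_k\le|x|}\omega(t_k)^i\lesssim\omega(|x|)^i.$$

In case (b), $F_0$ is a gradient.

*Step 2: the Jacobians.* Choose a ball $U_k$ about $\tau_k$, of radius less than $1$, on which $\|DF_0-DF_0(\tau_k)\|\le\mu/8$. These balls are disjoint. Apply Lemma 4.1 to $H_k-DF_0(\tau_k)$ with $\varepsilon=\mu/8$. This gives a map $T_k$ supported in $U_k-\tau_k$, which is a gradient in case (b). Put

$$F(x)=F_0(x)+\sum_kT_k(x-\tau_k).$$

Then $F(\tau_k)=y_k$ and $DF(\tau_k)=H_k$. On $U_k$, the matrix $DF$ is within $\mu/4$ of a convex combination of $DF_0(\tau_k)$ and $H_k$. Hence $DF(x)\succeq\frac12\mu I$ and $\|DF(x)\|\lesssim\omega(|x|)^i$ on all of $\mathbb R^n$. □

The last lemma provides Jacobians that make the vector in (14) small.

**Lemma 4.3** *Let $d\ne0$, $\langle w,d\rangle\ge0$ and $\ell>0$. There are a matrix $H\succeq I$ and a symmetric matrix $\widetilde H\succeq I$ such that*

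$$\|H\|\le1+\frac{|w|}{|d|},\qquad|H^Td+w|=|d|+\frac{\langle w,d\rangle}{|d|},$$

$$\|\widetilde H\|\le1+\frac{\ell^2+|w|^2}{\ell|d|},\qquad|\widetilde Hd+w|=|d|+\ell+\frac{\langle w,d\rangle}{|d|}.$$

*Proof* Put $e=d/|d|$, $w'=w-\langle w,e\rangle e$ and $z=\ell e-w'$. Take

$$H=I+\frac{w'e^T-e\,w'^T}{|d|},\qquad\widetilde H=I+\frac{zz^T}{\ell|d|}.$$

Then $H^Td=d-w'$ and $\widetilde Hd=d+\ell e-w'$, and the assertions follow. □

## 5 Minimizing and Stationary Sequences under Jacobian Growth

*Proof of Theorem 1.1* Assertion (i) follows from (20), Proposition 3.1 and the doubling property. If (6) holds, then (7) gives

$$\operatorname{dist}(0,\partial g(\tau))\gtrsim\frac{\sqrt{g(\tau)}}{1+\sqrt{g(\tau)}},$$

so $\mathcal F$ is admissible. If (6) fails, choose $t_k\to\infty$ with $t_k/\omega(E(t_k))\to0$. Then (ii) provides a stationary sequence along which $g\to\infty$, so $\mathcal F$ is not admissible.

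It remains to prove (ii). We suppress the index $k$, take it large, and put

$$A=\tfrac12E(t),\qquad\delta=\frac{t}{\omega(A)},\qquad\lambda=\frac{A^2}{64t}.$$

By Lemma 2.3 and the unboundedness of $\omega$,

$$\delta=o(t),\qquad t=o(A),\qquad A=o(\lambda).\tag{23}$$

*Step 1: two boundary points with almost equal normals.* Since $t<A<R(t)$, there are $x_0\in P$ with $|x_0|>A$ and a unit vector $\nu\in N_P(x_0)$ with $0\le\langle\nu,x_0\rangle\le t$. In particular, $\langle\nu,\cdot\rangle\le t$ on $P$.

Let $a=Ax_0/|x_0|$, and let $\Pi$ be the Euclidean projection onto $P$. For $s\in[\frac12,1]$, put

$$x(s)=\Pi(sa+\lambda\nu),\qquad v(s)=sa+\lambda\nu-x(s)\in N_P(x(s)).$$

As $sa\in P$, we have $\langle v(s),sa-x(s)\rangle\le0$. This gives

$$|sa-x(s)|^2\le\lambda\langle\nu,x(s)-sa\rangle\le\lambda t,$$

and hence

$$|x(s)-sa|=|v(s)-\lambda\nu|\le A/8.\tag{24}$$

Thus $|x(1)-x(\frac12)|\ge A/4$, which is half the length of the segment $[a/2,a]$. Divide that segment into equal parts whose length lies in $[\delta/2,\delta]$. Over at least one part, $x(s)$ moves by at least half the length of the part. Let $(x,v)$ and $(x',v')$ be the values of $(x(s),v(s))$ at its endpoints. Since $\Pi$ and $I-\Pi$ are nonexpansive,

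$$\delta/4\le|x'-x|\le\delta,\qquad|v'-v|\le\delta.\tag{25}$$

*Step 2: the point and the value of the map.* Put $M=12K^2(\beta-\alpha)/m$ and $\varepsilon=Mt/\lambda=o(1)$. Apply Lemma 2.2 to the pairs $(x,v)$ and $(x',(1-\varepsilon)v')$, and let $\tau,y$ be the resulting vectors. By (23)–(25),

$$d=x'-x,\qquad w=v'-v-\varepsilon v'=-Mt\nu+o(t).$$

Since $\langle v',d\rangle\ge0$,

$$0\le\langle w,d\rangle\le\langle v'-v,d\rangle\le\delta|d|.\tag{26}$$

We now verify (21). By (12),

$$J(u)=-(12K^2/m)\,t\nu+o(t),$$

so $|u|=O(t)$. Inserting this expression into $\langle J(u),u\rangle\ge(m/K^2)|J(u)|^2$ gives

$$-\langle\nu,u\rangle\ge12t-o(t).\tag{27}$$

We have $\tau=x'+u$ and $y=\beta J(u)-(1-\varepsilon)v'=-v'+O(t)$. By (24), $3A/8\le|x'|\le9A/8$ and $|v'|\lesssim\lambda$. Therefore $|\tau|\asymp A$ and $t|y|\lesssim A^2$.

By (24) again,

$$\langle v',x'\rangle\le\lambda t+\frac A8\cdot\frac{9A}8=10\lambda t.$$

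By (23), (24) and (27), $-\langle v',u\rangle\ge12\lambda t-o(\lambda t)$. Consequently,

$$\langle y,\tau\rangle=-\langle v',x'\rangle-\langle v',u\rangle+O(tA)\ge(2-o(1))\lambda t\ge A^2/64.$$

As $t\le A\le t\,\omega(t)$, all the conditions in (21) hold.

*Step 3: the Jacobian.* Apply Lemma 4.3 with $\ell=\delta$. Since $|w|\asymp t$ and $|d|\asymp\delta$,

$$\|H\|\lesssim\omega(A)\asymp\omega(|\tau|),\qquad\|\widetilde H\|\lesssim\omega(|\tau|)^2.$$

Use $H$ if $\mathcal F=\mathcal M(\omega)$, and $\widetilde H$ if $\mathcal F=\mathcal G(\omega^2)$. Proposition 4.1 gives a single $C^\infty$ map $F\in\mathcal F$ that realizes these values and Jacobians along a subsequence. Along it, $\sqrt{g(\tau)}\asymp t$ by (13). Finally, by (14), (25), (26) and Lemma 4.3,

$$|\nabla g(\tau)|\le3\delta\lesssim t/\omega(E(t)).$$

This proves (ii). □

*Proof of Theorem 1.2* Suppose that, for some $F$ in the class considered, $(\tau_k)$ is stationary but not minimizing. Choose $\eta_k\in\partial F(\tau_k)$ with $\xi_k=\eta_k^Td_k+w_k\to0$. Put $t_k=\sqrt{g(\tau_k)}$ and $\delta_k=|d_k|$, and pass to a subsequence on which $t_k$ is bounded away from $0$.

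Since $P$ is bounded, (13) gives $|\tau_k|\lesssim t_k$. Then (20) forces $t_k\to\infty$, and (18) gives $\delta_k\to0$. By (13), $|w_k|\asymp t_k$ for large $k$. Hence $|\eta_k^Td_k|\asymp t_k$, and in particular $\delta_k>0$.

At $\tau_k$, the relations (8), (11) and (18) give

$$|w_k|\,\delta_k\sigma(\delta_k)\le(|v_\alpha|+|v_\beta|)\,\delta_k\sigma(\delta_k)\le\langle w_k,d_k\rangle\le|\xi_k|\delta_k.$$

Thus (9) holds. In case (i),

$$t_k\lesssim\|\eta_k\|\delta_k\lesssim\omega(t_k)\delta_k.$$

In case (ii), (19) gives

$$t_k^2\lesssim\omega(t_k)^2|\xi_k|\delta_k=o(\delta_k\omega(t_k)^2).$$

So sequences of the kind excluded in the theorem exist.

Conversely, suppose that such sequences are given, and suppress $k$. Choose $x,x',\nu$ attaining the minimum in (8), and apply Lemma 2.2 to the pairs $(x,0)$ and $(x',t\nu)$. Then

$$|d|=\delta,\qquad w=t\nu,\qquad\langle w,d\rangle/|d|=t\sigma(\delta).$$

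By (12), $|u|\asymp t$. Moreover, $\tau=u+O(1)$ and $y=\alpha J(u+d)=\alpha J(u)+o(1)$. It follows that $|\tau|\asymp t$, $|y|\lesssim t$ and

$$\langle y,\tau\rangle\ge\alpha m|u|^2-O(t)\gtrsim t^2.$$

Hence (21) holds for large $k$.

In case (i), Lemma 4.3 gives $\|H\|\le1+t/\delta\lesssim\omega(t)$ and

$$|H^Td+w|=\delta+t\sigma(\delta)\to0.$$

In case (ii), take $\ell=t^2/(\delta\,\omega(t)^2)$, which tends to $0$. Then $\|\widetilde H\|\le1+2\omega(t)^2$ for large $k$, and

$$|\widetilde Hd+w|=\delta+\ell+t\sigma(\delta)\to0.$$

In either case, Proposition 4.1 yields a $C^\infty$ map in the class with a stationary sequence along which $g\asymp t^2\to\infty$. □

*Proof of Corollary 1.1* For $\omega=\omega_p$, condition (6) reads

$$\min\{t^{p(1+p)},R(t)^p\}=O(t).$$

It holds if and only if $p(1+p)\le1$ or $R(t)=O(t^{1/p})$.

If the boundary of $P$ contains a ray, a supporting hyperplane at a relative interior point of the ray contains the whole ray. Thus $R(t)=\infty$ for large $t$. For the set in the second row, the unit normal at $x=(z,|z|^q)$ satisfies

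$$\langle\nu,x\rangle=\frac{(q-1)|z|^q}{\sqrt{1+q^2|z|^{2q-2}}}\sim\Big(1-\frac1q\Big)|z|\quad\text{as }|z|\to\infty.$$

Thus $R(t)\asymp t^q$ for large $t$. Since $\omega_p=\omega_{p/2}^2$, Theorem 1.1 gives the first two rows.

In Theorem 1.2, the additional condition is $t_k^{1-p}=O(\delta_k)$ for $\mathcal M(\omega_p)$, and $t_k^{2-p}=o(\delta_k)$ for $\mathcal G(\omega_p)$. If the boundary contains a segment, then $\sigma(\delta)=0$ for small $\delta$. The two conditions are then compatible with (9) exactly when $p>1$ and $p>2$, respectively. For a ball of radius $r$ we have $\sigma(\delta)=\delta/(2r)$, so (9) requires $\delta_k=o(1/t_k)$. The conditions can then be met exactly when $p>2$ and $p>3$, respectively. □

**Remark 5.1** The opposite implication holds for every gauge. If $F\in\mathcal M(\omega)$, minimizing sequences are bounded by Proposition 3.1, and hence stationary by (13) and (14). So a class is admissible exactly when the two kinds of sequences coincide for each of its members.

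**Remark 5.2** Suppose that $n\ge2$, the boundary of $P$ contains a ray, and $p>1$. Then the failure persists for every merit function comparable to $g$. Take $F\in\mathcal M(\omega_p)$ and $(\tau_k)$ from Theorem 1.1(ii), and let $\theta$ be any locally Lipschitz function with $\theta\asymp g$. Then $\theta(\tau_k)\asymp t_k^2=o(|\tau_k|)$. Ekeland's principle [15] gives points $\tau_k'$ with

$$|\tau_k'-\tau_k|\le|\tau_k|/2,\qquad\operatorname{dist}(0,\partial\theta(\tau_k'))\le2\theta(\tau_k)/|\tau_k|\to0.$$

By Proposition 3.1, $\theta(\tau_k')\to\infty$.

The sharp counterexamples use infinitely many cutoffs, and we make no claim about thresholds within smaller classes such as polynomial maps. At a higher growth rate, the failure already occurs for a simple piecewise polynomial map. In both examples below, $P=\mathbb R^2_+$ and $\psi=\frac12|\cdot|^2$.

**Example 5.1** Let $F$ be the gradient of the strongly convex function

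$$f(a,b)=\tfrac12(a^2+b^2)+\tfrac12\big([b]_+^3-a\big)_+^2.$$

Then $F\in\mathcal G(\omega_4)$. For large $b$, put $h=\alpha\beta/(3b)$, $a=(b^3+h)/2$ and $\tau=(a,b)$. We have $F_1(\tau)=h$ and $F_2(\tau)\ge\beta b$, so $\pi_\gamma=(a-h/\gamma,0)$ for $\gamma=\alpha,\beta$. Therefore

$$d=\Big(\frac{\beta-\alpha}{3b},0\Big),\qquad w=(0,(\beta-\alpha)b).$$

The first column of the symmetric matrix $DF(\tau)$ is $(2,-3b^2)^T$. As $b\to\infty$, we obtain

$$\nabla g(\tau)=\Big(\frac{2(\beta-\alpha)}{3b},0\Big)\to0,\qquad g(\tau)\ge\tfrac12(\beta-\alpha)b^2\to\infty.$$

The second example explains why we assume strong monotonicity on the whole space. If $F$ is merely monotone and satisfies the positivity condition of [2, Theorem 1.1(ii)] along the sequence, then no gauge can replace the bound on the Jacobians in (4), even when the values are bounded.

**Example 5.2** Let $\omega$ be any gauge. Choose $a_k>0$ with $a_{k+1}\ge a_k+2$ and $\omega(a_k)\ge k$. Let $h:\mathbb R\to(0,\infty)$ be smooth, with bounded and strictly negative derivative, such that $h(a_k)=1/k$. Put

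$$F_0(a,b)=(-h(a),\,b+\beta),\qquad\tau_k=(a_k,1).$$

Then $\pi_\gamma(\tau_k)=(a_k+1/(k\gamma),0)$ for $\gamma=\alpha,\beta$. Thus $|d_k|\asymp1/k$, $w_k=(0,\beta-\alpha)$ and $\langle w_k,d_k\rangle=0$. Lemma 4.3 gives $H_k\succeq I$ with $\|H_k\|\lesssim k\le\omega(|\tau_k|)$ and $|H_k^Td_k+w_k|=|d_k|$.

Repeat Step 2 of the proof of Proposition 4.1, using $\min\{1,-h'(a_k)\}$ in place of $\mu$ on the $k$th ball. The result is a smooth monotone map $F$ with

$$\|DF(x)\|\lesssim\omega(|x|),\qquad F(\tau_k)=F_0(\tau_k),\qquad DF(\tau_k)=H_k.$$

Since $\langle d_k,H_kd_k\rangle\ge|d_k|^2$, condition (ii) of [2, Theorem 1.1] holds with exponent $2$. The sequence $(\tau_k)$ is stationary. However, (15) gives $g(\tau_k)\to(\beta-\alpha)/2$ and $g(a_k,0)\to0$, so it is not minimizing.

## References

1. Facchinei, F., Pang, J.S.: Finite-Dimensional Variational Inequalities and Complementarity Problems. Springer, New York (2003)
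2. Ng, K.F., Tan, L.L.: D-gap functions for nonsmooth variational inequality problems. J. Optim. Theory Appl. **133**, 77–97 (2007)
3. Fukushima, M.: Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems. Math. Program. **53**, 99–110 (1992)
4. Wu, J.H., Florian, M., Marcotte, P.: A general descent framework for the monotone variational inequality problem. Math. Program. **61**, 281–300 (1993)
5. Peng, J.M.: Equivalence of variational inequality problems to unconstrained minimization. Math. Program. **78**, 347–355 (1997)
6. Yamashita, N., Taji, K., Fukushima, M.: Unconstrained optimization reformulations of variational inequality problems. J. Optim. Theory Appl. **92**, 439–456 (1997)
7. Clarke, F.H.: Optimization and Nonsmooth Analysis. Wiley, New York (1983)
8. Fukushima, M., Pang, J.S.: Minimizing and stationary sequences of merit functions for complementarity problems and variational inequalities. In: Complementarity and Variational Problems, pp. 91–104. SIAM, Philadelphia (1997)
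9. Li, G., Ng, K.F.: Error bounds of generalized D-gap functions for nonsmooth and nonmonotone variational inequality problems. SIAM J. Optim. **20**, 667–690 (2009)
10. Li, M.H., Meng, K.W., Yang, X.Q.: Kurdyka–Łojasiewicz inequality and error bounds of D-gap functions for nonsmooth and nonmonotone variational inequality problems. arXiv:2212.02759 (2022)
11. Qu, B., Wang, C.Y., Zhang, J.Z.: Convergence and error bound of a method for solving variational inequality problems via the generalized D-gap function. J. Optim. Theory Appl. **119**, 535–552 (2003)
12. Huang, L.R., Ng, K.F.: Equivalent optimization formulations and error bounds for variational inequality problems. J. Optim. Theory Appl. **125**, 299–314 (2005)
13. Xu, H.F.: Regularized gap functions and D-gap functions for nonsmooth variational inequalities. Appl. Optim. **47**, 153–176 (2001)
14. Pang, J.S.: A posteriori error bounds for the linearly-constrained variational inequality problem. Math. Oper. Res. **12**, 474–484 (1987)
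15. Ekeland, I.: On the variational principle. J. Math. Anal. Appl. **47**, 324–353 (1974)
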